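\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\xt}{x_{\mathrm t}}
\newcommand{\yt}{y_{\mathrm t}}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Ha}{\mathcal H_\alpha}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Sharp Limits on the Roughness of Priors\\ That the Robbins--Monro Sequence Can Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior-information Robbins--Monro sequence of Liu, Ma, and Goetz applies the same prior at every step. We ask how regular that prior has to be for the sequence to retain the normal limit of the standard algorithm. The limit is retained for every $\alpha$-H\"older log-prior if and only if $\alpha$ exceeds a threshold determined by the noise. The threshold is $2/3$ for binary responses, $1/4$ for every smooth asymmetric noise law, and $(9-\sqrt{65})/4\approx0.234$ for every smooth symmetric one, including the Gaussian. Below each threshold we find the exact worst-case rate of convergence. It is attained, for all target points at once, by a prior arbitrarily close to a normal density. We also compute the bias caused by a Weierstrass prior, and determine how fast the spread of the sequence has to shrink for all H\"older priors to be forgotten.
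\end{abstract}

\section{Introduction}

The Robbins--Monro (RM) sequence $x_{n+1}=x_n-s_n(y_n-\yt)$ locates the point $\xt$ at which an unknown function $f$ takes the value $\yt$, using noisy measurements $y_n$ of $f(x_n)$ \cite{RM}. Blum \cite{Blum} and Robbins and Siegmund \cite{RS} established its almost sure (a.s.) convergence under weak conditions. Chung \cite{Chung}, Sacks \cite{Sacks}, and Fabian \cite{Fabian} described its error. If $s_n=s/n$, $a=sf'(\xt)>1/2$, and the noise has variance $d^2$, then
\begin{equation}\label{clt}
\sqrt n\,(x_n-\xt)\Longrightarrow\mathcal N\Bigl(0,\frac{s^2d^2}{2a-1}\Bigr).
\end{equation}

Liu, Ma, and Goetz \cite{LMG} brought a prior density $P$ for $\xt$ into the iteration by setting
\begin{equation}\label{pirm}
x_{n+1}\in\operatorname{argmax}_x\Bigl(P(x)\,\mathcal N\bigl(x\mid x_n-s_n(y_n-\yt),\,c_n^2\bigr)\Bigr),
\end{equation}
where $\mathcal N(x\mid\cdot,\cdot)$ is the normal density and the spread is $c_n=c/n$. They proved convergence for Gaussian priors, for finite Gaussian mixtures, and for priors with bounded $|P'/P|$. They also argued informally that any continuous positive prior should eventually act like a constant, because the normal factor becomes so narrow. Their subsequent paper \cite{LMG2} treats a variant that accumulates the normal factors. It obtains the standard order of convergence for that variant, again under a bound on $|P'/P|$, and applies both sequences to brain stimulation with continuous and with binary responses.

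Other work covers neighbouring situations. Fabian's theorem \cite{Fabian} tolerates a perturbation of size $o(n^{-3/2})$ per step, and the theory of biased stochastic approximation likewise controls a perturbation through its size \cite{KMMW}. For Eq.~\eqref{pirm}, such a size estimate yields Eq.~\eqref{clt} only when $\log P$ has H\"older exponent above $2/3$. Eq.~\eqref{pirm} is also a stochastic proximal step with a nonconvex penalty. Xu, Jin, and Yang \cite{XJY} gave stationarity bounds for such steps, but these concern a penalty of fixed weight and do not give limit laws.

A posterior distribution uses the prior once, and the Bernstein--von Mises theorem needs only its continuity and positivity at the true value. Eq.~\eqref{pirm} uses the prior $n$ times. This article asks which priors are nevertheless forgotten. We show that an $\alpha$-H\"older log-prior, $0<\alpha<1$, adds at most $O(n^{-\theta})+o(n^{-1/2})$ to the error, where $\theta$ is as follows.
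\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Noise & $\theta$ & Eq.~\eqref{clt} holds for all such priors iff\\ \hline
binary responses, atomic noise & $\alpha/(2-\alpha)$ & $\alpha>2/3$\\
smooth and asymmetric & $2\alpha$ & $\alpha>1/4$\\
smooth and symmetric & $\alpha(4-\alpha)/(2-\alpha)$ & $\alpha>(9-\sqrt{65})/4$\\ \hline
\end{tabular}
\end{center}
Whenever $\theta\le1/2$, the exponent is attained for each individual noise law of the row. To our knowledge, neither the question nor these exponents have appeared before.

The mechanisms behind the bias have physical precedents in Brownian ratchets, which Reimann has reviewed \cite{Reimann}. Asymmetric noise can drive a current through a periodic potential \cite{LBH}. B\"uttiker \cite{But} and Landauer \cite{Lan} showed that a diffusivity which oscillates out of phase with the potential does so as well. Our upper bounds adapt two classical devices, the removal of a drift by a change of coordinate \cite{Zvonkin} and the Poisson equation of stochastic approximation \cite{BMP}.

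Section~\ref{s2} sets out the model. Sections~\ref{s3} and~\ref{s4} prove the upper bounds for arbitrary and for smooth noise. Section~\ref{s5} constructs priors that attain them. Section~\ref{s6} derives the thresholds and a rule for the spread, and Section~\ref{s7} concludes.

\section{The prior-information Robbins--Monro sequence with a rough prior}\label{s2}

\subsection{Formalism}

\begin{definition}
For $0<\alpha<1$, the class $\Ha$ consists of the bounded positive probability densities $P=e^{-V}$ on $\R$ such that, for some $L$,
\[
|V(x)-V(x')|\le L(1+|x|)\,|x-x'|^\alpha\qquad\text{whenever }|x-x'|\le1 .
\]
\end{definition}
The factor $1+|x|$ admits Gaussian tails. The following assumptions hold throughout.

\begin{assumption}
$P\in\Ha$, $s_n=s/n$, and $c_n=c/n^\gamma$, where $s,c>0$ and $\gamma\ge1$. The point $x_1$ is fixed, and ties in Eq.~\eqref{pirm} are broken by any measurable non-anticipating rule. The choice made in \cite{LMG} is $\gamma=1$.
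\end{assumption}

\begin{assumption}\label{af}
The function $f$ is measurable and grows at most linearly. The product $(x-\xt)(f(x)-\yt)$ has a positive lower bound on every compact set not containing $\xt$. Moreover, $f(x)=\yt+f'(\xt)(x-\xt)+O((x-\xt)^2)$ and $a:=sf'(\xt)>1/2$.
\end{assumption}

\begin{assumption}
The measurements are \emph{additive} or \emph{binary}. In the additive case, $y_n=f(x_n)+\varepsilon_n$ with i.i.d.\ $\varepsilon_n$ of mean $0$ and variance $d^2\in(0,\infty)$. In the binary case, $0\le f\le1$, $0<\yt<1$, and $y_n=\mathbf 1\{\upsilon_n\le f(x_n)\}$ with i.i.d.\ $\upsilon_n$ uniform on $[0,1]$. We then put $\varepsilon_n=y_n-f(x_n)$ and $d^2=\yt(1-\yt)$.
\end{assumption}

\begin{definition}
The noise is \emph{smooth} if it is additive and its density $\rho$ is a Schwartz function. It is \emph{atomic} if the measurements are binary, or if they are additive and the law of $\varepsilon_n$ has an atom but none at $0$.
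\end{definition}
Normal, logistic, and centred Gumbel or skew-normal noises are smooth. So is bounded noise with a $C^\infty$ density on $\R$.

\begin{notation}
$C$ denotes deterministic constants that do not depend on $n$. For random quantities, $O$ and $o$ are meant a.s., and $O_P$ and $o_P$ in probability. $\F_n$ is the history before the $n$th measurement, and $[\,\cdot\,]_\alpha$ is the H\"older seminorm on $\R$. We write
\[
e_n=x_n-\xt,\qquad f_n=f(x_n)-\yt,\qquad z_n=x_n-s_n(f_n+\varepsilon_n),
\]
so that $x_{n+1}$ minimises $c_n^2V(x)+\frac12(x-z_n)^2$. Further,
\[
\ell_n=c_n^{2/(2-\alpha)},\qquad\delta_n=\ell_n/s_n,\qquad\eta_n=\delta_n^{2-\alpha}=c_n^2s_n^{\alpha-2}.
\]
Then $\delta_n\to0$, $\delta_n^2=o(\eta_n)$, and $\eta_n=o(\delta_n)$. The quantities $\delta_n$, $\eta_n^2$, and $\eta_n\delta_n^2$ are constant multiples of $n^{-\theta_1}$, $n^{-\theta_2}$, and $n^{-\theta_3}$, where
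\[
\theta_1=\frac{\alpha+2\gamma-2}{2-\alpha},\qquad\theta_2=(4-2\alpha)\theta_1,\qquad\theta_3=(4-\alpha)\theta_1 .
\]
\end{notation}

\begin{notation}
Fix an integer $n_0>a$ and let $w_n=\prod_{k=n_0}^{n-1}(1-a/k)^{-1}$, so that $w_n/n^a$ has a positive limit. Then $S_n[g]=w_n^{-1}\sum_{k=n_0}^{n-1}w_{k+1}s_kg_k$ solves
\begin{equation}\label{lin}
Y_{n+1}=(1-a/n)Y_n+s_ng_n .
\end{equation}
We put $G_n=-S_n[\varepsilon]$ and call $D_n=e_n-G_n$ the \emph{bias}.
\end{notation}

The term $G_n$ is the classical linear part of the RM error. By the martingale central limit theorem, $\sqrt nG_n$ has the limit in Eq.~\eqref{clt} \cite{Sacks,Fabian}.

\begin{definition}
The prior is \emph{forgotten} if $\sqrt nD_n\to0$ a.s., which implies Eq.~\eqref{clt}. It is \emph{remembered at order} $\theta\le1/2$ if
\[
0<\limsup_{n\to\infty}n^\theta|D_n|<\infty\quad\text{a.s.}
\]
and $\sqrt ne_n$ does not converge in law to a centred normal variable.
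\end{definition}
For $\theta<1/2$, Lemma~\ref{linear} below shows that $D_n$ can be replaced by $e_n$ in the last display.

\subsection{Interpretation}

The following picture motivates the exponents but is not used in the proofs. In units of $s_n$, the sequence is a random walk that receives a kick after each step. The kick is the negative slope of a potential, which varies by about $\eta_n$ over one step length. The potential can also carry ripples of wavelength $\delta_n$ and slope $\delta_n\gg\eta_n$.

Atomic noise can resonate with the ripples, and a fixed fraction of the kicks then accumulates as a drift of order $\delta_n$. Smooth noise averages the ripples out. Since a gradient causes no net transport to first order, the drift drops to $\eta_n^2$. For symmetric noise this term cancels too. The ripples, however, still act as a rounding error of variance $\delta_n^2$. If this variance is larger on the rising flanks of the potential than on the falling ones, a drift of order $\eta_n\delta_n^2$ remains. This product of two scales makes the third threshold the root of a quadratic equation.

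\section{Convergence rate for arbitrary noise}\label{s3}

We first extend the displacement bound of \cite[Lemma 6.2]{LMG} to $\Ha$.

\begin{lemma}\label{disp}
Every minimiser $x$ of $c_n^2V(x)+\frac12(x-z)^2$ satisfies $|x-z|\le C\ell_n(1+|z|)$. Moreover, $x_n\to\xt$ and $z_n\to\xt$ a.s.
\end{lemma}
\begin{proof}
Let $r=|x-z|$, so that $r^2\le2c_n^2(V(z)-V(x))$. The function $V$ is bounded below and grows at most quadratically, whence $r\le C(1+|z|)$. The H\"older condition along the segment from $z$ to $x$ now gives $r^2\le Cc_n^2(1+|z|)\max(r^\alpha,r)$. This proves the bound.

Consequently $e_{n+1}^2\le(1+C\ell_n)(z_n-\xt)^2+C\ell_n$, and
\[
E[e_{n+1}^2\mid\F_n]\le e_n^2+C(\ell_n+s_n^2)(1+e_n^2)-2s_ne_nf_n .
\]
Here $e_nf_n\ge0$ and $\sum(\ell_n+s_n^2)<\infty$. By the Robbins--Siegmund theorem \cite{RS}, $e_n^2$ converges and $\sum s_ne_nf_n<\infty$ a.s. Assumption~\ref{af} forces the limit to be $0$. Finally, $s_n\varepsilon_n\to0$ because $\sum s_n^2E\varepsilon_n^2<\infty$.
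\end{proof}

\begin{lemma}\label{linear}
Let $0<\theta<a$.

(i) If Eq.~\eqref{lin} holds for large $n$ and $|g_n|\le O(n^{-\theta})+o(|Y_n|)$, then $Y_n=O(n^{-\theta})$.

(ii) If the $g_n$ are martingale differences with $E[g_n^2\mid\F_n]=O(n^{-2\nu})$ and $\theta<1/2+\nu$, then $S_n[g]=o(n^{-\theta})$.
\end{lemma}
\begin{proof}
(i) Fix $a'\in(\theta,a)$. Eventually $|Y_{n+1}|\le(1-a'/n)|Y_n|+O(n^{-1-\theta})$. Since $(n+1)^{-\theta}\ge n^{-\theta}(1-\theta/n)$, induction bounds $|Y_n|$ by a large multiple of $n^{-\theta}$.

(ii) The series $\sum n^{\theta-1}g_n$ has summable conditional variances and thus converges a.s. Apply Kronecker's lemma with the eventually increasing weights $w_{n+1}n^{-\theta}$.
\end{proof}

\begin{lemma}\label{reduce}
Suppose that a.s., for all large $n$,
\begin{equation}\label{eff}
X_{n+1}=(1-a/n)X_n+s_n(-\varepsilon_n+b_n+\zeta_n+r_n).
\end{equation}
Suppose also that the $\zeta_n$ are martingale differences and that, for some $\theta,\nu>0$,
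\[
b_n=O(n^{-\theta}),\quad E[\zeta_n^2\mid\F_n]=O(n^{-2\nu}),\quad |r_n|+|X_n-e_n|=O\bigl(n^{-\nu}(|e_n|+n^{-1/2})\bigr).
\]
If $\theta>1/2$, the prior is forgotten. If $\theta\le1/2$, then
\begin{equation}\label{rep}
D_n=S_n[b]+o(n^{-\theta})=O(n^{-\theta}).
\end{equation}
\end{lemma}
\begin{proof}
Decrease $\nu$ so that $1/2+\nu<\min(a,1)$, and let $\bar\theta=\min(\theta,1/2)$. By Lemma~\ref{linear}(ii), $G_n=o(n^{-1/2+\nu/2})$ and $S_n[\zeta]=o(n^{-1/2})$. The sequence $Y_n=X_n-G_n-S_n[\zeta]$ obeys Eq.~\eqref{lin} with $g_n=b_n+r_n$, and
\[
|e_n|\le2|Y_n|+O(n^{-1/2+\nu/2}).
\]
Thus $|r_n|\le o(|Y_n|)+O(n^{-1/2})$, and Lemma~\ref{linear}(i) gives $Y_n=O(n^{-\bar\theta})$. It follows that $r_n$ and $X_n-e_n$ are $O(n^{-\bar\theta-\nu/2})$. By Lemma~\ref{linear}(i), so is $Y_n-S_n[b]$. Hence $D_n=S_n[b]+o(n^{-\bar\theta})$. The same lemma gives $S_n[b]=O(n^{-\min(\theta,1/2+\nu)})$.
\end{proof}

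\begin{theorem}\label{up1}
If $\theta_1>1/2$, every prior in $\Ha$ is forgotten. Otherwise Eq.~\eqref{rep} holds with $\theta=\theta_1$ and $b_n=(x_{n+1}-z_n)/s_n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{disp}, $|b_n|\le C\delta_n$ eventually. Eq.~\eqref{eff} holds with $X_n=e_n$, $\zeta_n=0$, and $r_n=O(e_n^2)=o(|e_n|)$. Lemma~\ref{linear}, applied to $G_n$ and to $e_n-G_n$, gives
\begin{equation}\label{poly}
e_n=O(n^{-\min(\theta_1,1/3)}).
\end{equation}
Hence $r_n$ meets the condition of Lemma~\ref{reduce}.
\end{proof}

\begin{remark}
With $b_n=0$, the proof applies to the standard RM sequence. For additive noise, a prior is therefore forgotten exactly when the two sequences, driven by the same noise, differ by $o(n^{-1/2})$ a.s.
\end{remark}

\section{Convergence rate for smooth noise}\label{s4}

The noise is smooth in this section. We construct a coordinate in which most of the pull of the prior disappears.

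Replace $V$ by a bounded function with $[V]_\alpha<\infty$ and $V(\xt)=0$ that agrees with the original, up to an additive constant, on $[\xt-1,\xt+1]$. We do not alter the sequence. By Lemma~\ref{disp}, the minimisers for both versions of $V$ eventually lie in this interval, and so they coincide. Hence $x_{n+1}$ is a minimiser for the new $V$ for all large $n$, a.s.

\subsection{Rescaled prior and noise kernels}

Let $U_n(u)=(c_n/s_n)^2V(s_nu)$, and let
\[
W_n(u)=\min_v\bigl\{U_n(v)+\tfrac12(v-u)^2\bigr\}
\]
be its Moreau envelope \cite{Moreau}.

\begin{lemma}\label{env}
All minimisers satisfy $|v-u|\le C\delta_n$. The function $W_n$ is Lipschitz, and
\[
|W_n|\le C,\qquad[W_n]_\alpha\le C\eta_n,\qquad|W_n'|\le C\delta_n,\qquad0\le U_n-W_n\le C\delta_n^2 .
\]
For almost every $u$, the only minimiser is $T_n(u)=u-W_n'(u)$.
\end{lemma}
\begin{proof}
We have $|U_n|\le C$ and $[U_n]_\alpha\le C\eta_n$. Both bounds pass to $W_n(u)=\min_t\{U_n(u+t)+t^2/2\}$. A minimiser satisfies $\frac12(v-u)^2\le C\eta_n|v-u|^\alpha$. This gives $|v-u|\le C\delta_n$ and $U_n-W_n\le C\eta_n\delta_n^\alpha=C\delta_n^2$. Using the same $v$ at another point $u'$ gives
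\[
W_n(u')-W_n(u)\le(u-v)(u'-u)+\tfrac12(u'-u)^2 .
\]
Thus $W_n$ is $C\delta_n$-Lipschitz, and $W_n'(u)=u-v$ wherever the derivative exists.
\end{proof}

We use the Fourier transform $\hat\rho(k)=\int e^{-\ii kt}\rho(t)\,dt$. Let $\Lambda(t)=E(\varepsilon_1-t)_+$ for $t\ge0$ and $\Lambda(t)=E(t-\varepsilon_1)_+$ for $t<0$. This kernel decreases rapidly. For $h$ with bounded continuous $h''$, Taylor's formula gives
\begin{equation}\label{peano}
\rho*h-h=\Lambda*h''.
\end{equation}
In particular, $\hat\Lambda(k)=(1-\hat\rho(k))/k^2$ and $\hat\Lambda(0)=d^2/2$. Since $|\hat\rho(k)|<1$ for $k\ne0$ and $\hat\rho$ is Schwartz, $1/\hat\Lambda$ is smooth with derivatives of polynomial growth. Therefore
\[
\hat M(k)=\frac{\hat\rho(k)}{\hat\Lambda(k)}=\frac{k^2\hat\rho(k)}{1-\hat\rho(k)}
\]
defines a real Schwartz function $M$ with $\Lambda*M=\rho$. Note that $\im\hat M(k)=k^2\im\hat\rho(k)/|1-\hat\rho(k)|^2$. This vanishes identically if and only if the noise is symmetric.

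For a Schwartz function $F$ on $\R^2$ and a bounded $W$, write
\[
F[W](u)=\iint F(t,t')W(u-t)W(u-t')\,dt\,dt'.
\]
We call $F$ \emph{centred} if $\hat F$ vanishes on both coordinate axes. In that case $W(u)$ may be subtracted from each of the two factors. The derivative of $F[W]$ corresponds to the kernel with transform $\ii(k+l)\hat F(k,l)$, which is centred again. Hence $F[W]$ and each of its derivatives are bounded by a constant times $[W]_\alpha^2$.

\begin{lemma}\label{kernel}
There is a real centred kernel $A$, symmetric in its two arguments, with the following properties. For every bounded Lipschitz $W$, with $q_1=M*W$,
\begin{equation}\label{Q}
\int M(t)W'(u-t)\bigl(q_1(u-t)-q_1(u)\bigr)dt=A[W](u).
\end{equation}
Moreover,
\begin{equation}\label{anti}
\hat A(k,-k)=\frac2{d^2}\,k\im\hat M(k).
\end{equation}
If the noise is symmetric, there is a real centred kernel $A^\circ$ with $(A^\circ[W])'=A[W]$ for all such $W$.
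\end{lemma}
\begin{proof}
The left side of Eq.~\eqref{Q} equals
\[
\iint M(t)\bigl(M(t'-t)-M(t')\bigr)W'(u-t)W(u-t')\,dt\,dt'.
\]
Integration by parts in $t$ turns it into $A_0[W](u)$, where
\[
\hat A_0(k,l)=\ii k\,\hat M(l)\bigl(\hat M(k+l)-\hat M(k)\bigr).
\]
This is a Schwartz function that vanishes on both axes. Let $A(t,t')=\frac12(A_0(t,t')+A_0(t',t))$. Then $\hat A(k,-k)=\frac{\ii k}2\hat M(0)(\hat M(-k)-\hat M(k))$, which is Eq.~\eqref{anti}.

For symmetric noise, $\hat A$ thus vanishes on the line $k+l=0$. By Taylor's formula across this line, $\hat A(k,l)/(\ii(k+l))$ is a Schwartz function. It still vanishes on the axes, and we take it as the transform of $A^\circ$.
\end{proof}

\subsection{The new coordinate}

Let $q_{1,n}=M*W_n$. Let $q_{2,n}=A^\circ[W_n]$ for symmetric noise and $q_{2,n}=0$ otherwise. Define
\[
q_n=q_{1,n}+q_{2,n},\qquad p_n=e^{q_n},\qquad h_n(u)=\int_{\xt/s_n}^up_n(v)\,dv,\qquad B_n=\rho*(h_n\circ T_n)-h_n .
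\]
The function $B_n$ is the expected change of $h_n$ under one noise step followed by the pull of the prior.

\begin{lemma}\label{drift}
Uniformly on $\R$,
\begin{align}
B_n&=-\Lambda*\bigl(p_nA[W_n]\bigr)+o(\eta_n^2)&&\text{for asymmetric noise},\label{Basym}\\
B_n&=\tfrac12\,\rho*\bigl(p_n\,q_{1,n}'\,(W_n')^2\bigr)+o(\eta_n\delta_n^2)&&\text{for symmetric noise}.\label{Bsym}
\end{align}
In particular, $|B_n|\le C\eta_n^2$ in the first case and $|B_n|\le C\eta_n\delta_n^2$ in the second.
\end{lemma}
\begin{proof}
We omit the index $n$. If $F$ and $F'$ decrease rapidly on $\R$, then
\begin{equation}\label{ibp}
\Bigl|\int F(t)W'(u-t)\,dt\Bigr|=\Bigl|\int F'(t)\bigl(W(u-t)-W(u)\bigr)dt\Bigr|\le C\eta\int|F'(t)|\,|t|^\alpha dt .
\end{equation}
Hence $q_1'$ and $q_1''$ are $O(\eta)$. Since $A^\circ$ is centred, $q_2$, $q_2'$, and $q_2''$ are $O(\eta^2)$. As $|q|\le C$, both $p'$ and $p''$ are $O(\eta)$. Taylor's formula gives, almost everywhere,
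\[
h\circ T=h-pW'+\tfrac12\,p\,q_1'(W')^2+O(\eta^2\delta^2+\eta\delta^3).
\]
Convolve with $\rho$, and use Eq.~\eqref{peano} and $\rho=\Lambda*M$. This yields
\begin{equation}\label{B1}
B=\Lambda*\bigl(p'-M*(pW')\bigr)+\tfrac12\,\rho*\bigl(p\,q_1'(W')^2\bigr)+o(\eta\delta^2).
\end{equation}

For fixed $u$, write
\[
p(u-t)/p(u)=1+q_1(u-t)-q_1(u)+R(t).
\]
The bounds on $q$, $q_1'$, and $q_2'$ give $|R(t)|+|R'(t)|\le C\eta^2(1+t^2)$. Multiply the identity by $M(t)W'(u-t)$ and integrate. By Eq.~\eqref{Q}, and by Eq.~\eqref{ibp} with $F=MR$,
\[
M*(pW')=p\bigl(q_1'+A[W]+O(\eta^3)\bigr).
\]
Since $p'=p(q_1'+q_2')$, the first term of Eq.~\eqref{B1} equals
\[
\Lambda*\bigl(p\,(q_2'-A[W])\bigr)+O(\eta^3).
\]
For symmetric noise, $q_2'=A[W]$. It remains to note that $\eta^3=o(\eta\delta^2)$ and $\eta\delta^2=o(\eta^2)$.
\end{proof}

We return to the original units with $H_n(x)=s_nh_n(x/s_n)$, and put $\omega_n(x)=|x-\xt|^\alpha+n^{-\alpha/2}$.

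\begin{lemma}\label{time}
For all $x$ and $n$,
\[
|H_n'(x)-1|\le C\omega_n(x),\qquad|H_{n+1}(x)-H_n(x)|\le Cn^{-1}|x-\xt|\,\omega_n(x).
\]
\end{lemma}
\begin{proof}
Let
\[
\bar W_n(x)=W_n(x/s_n)=\min_y\Bigl\{\frac{c_n^2}{s_n^2}V(y)+\frac{(y-x)^2}{2s_n^2}\Bigr\}.
\]
Recall that $V(\xt)=0$, and note that $\delta_n\le Cn^{-\alpha/2}$. By Lemma~\ref{env}, both terms in braces are $O(\omega_n(x))$ at a minimiser for either index $n$ or $n+1$. In particular, $|\bar W_n|\le C\omega_n$. Since $q_n=\hat M(0)W_n+O(\eta_n)$, the first bound follows.

The coefficients of the two terms change by factors $1+O(1/n)$ from $n$ to $n+1$. Thus $|\bar W_{n+1}-\bar W_n|\le C\omega_n/n$. As $\bar W_n$ is $C\delta_n/s_n$-Lipschitz, we obtain
\[
|\bar W_{n+1}(x-s_{n+1}t)-\bar W_n(x-s_nt)|\le Cn^{-1}\omega_n(x)(1+|t|).
\]
Now $q_n(x/s_n)$ is a linear plus a quadratic expression in the uniformly bounded function $t\mapsto\bar W_n(x-s_nt)$, with fixed Schwartz kernels. Hence $|H_{n+1}'-H_n'|\le C\omega_n/n$. Integrate from $\xt$ to $x$.
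\end{proof}

\begin{theorem}\label{up2}
Let the noise be smooth. Put $\theta=\theta_3$ if it is symmetric and $\theta=\theta_2$ otherwise. If $\theta>1/2$, every prior in $\Ha$ is forgotten. Otherwise Eq.~\eqref{rep} holds with $b_n=B_n(v_n)$, where $v_n=x_n/s_n-f_n$.
\end{theorem}
\begin{proof}
The noise has a density, so a.s.\ $x_{n+1}/s_n=T_n(v_n-\varepsilon_n)$ for all large $n$. By the definition of $B_n$, the variables
\[
\zeta_n=h_n\bigl(T_n(v_n-\varepsilon_n)\bigr)-h_n(v_n)+\varepsilon_n-b_n
\]
are martingale differences. For large $n$,
\begin{equation}\label{step}
H_n(x_{n+1})=H_n(x_n-s_nf_n)+s_n(-\varepsilon_n+b_n+\zeta_n).
\end{equation}
Lemma~\ref{drift} gives $|b_n|\le Cn^{-\theta}$.

By Eq.~\eqref{poly}, there is $\nu>0$ such that $\omega_n=O(n^{-\nu})$ on the convex hull of $\xt$, $x_n$, $x_n-s_nf_n$, and $x_{n+1}$. We have
\[
|\zeta_n|\le C\delta_n+|p_n(v_n)-1|\,|\varepsilon_n|+C\eta_n\varepsilon_n^2,
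\]
so $E[\zeta_n^2\mid\F_n]=O(n^{-2\nu})$ by Lemma~\ref{time}. For $X_n=H_n(x_n)$, the same lemma and Assumption~\ref{af} give
\begin{align*}
X_n&=e_n+O(n^{-\nu}|e_n|),\\
H_n(x_n-s_nf_n)&=(1-a/n)X_n+O(n^{-1-\nu}|e_n|),\\
X_{n+1}&=H_n(x_{n+1})+O(n^{-1-\nu}|e_{n+1}|).
\end{align*}
Finally, $\varepsilon_n=O(\sqrt n)$ by the Borel--Cantelli lemma, so $|e_{n+1}|=O(|e_n|+n^{-1/2})$. Eq.~\eqref{step} therefore takes the form of Eq.~\eqref{eff}, and Lemma~\ref{reduce} applies.
\end{proof}

\section{Priors that are not forgotten}\label{s5}

\subsection{General construction}

\begin{notation}
For a large integer $N$ and $\tau\in(1,2]$, we write $N'=\lfloor\tau N\rfloor$ and $\lambda=n/N$. The symbol $\langle\,\cdot\,\rangle$ denotes the average over $N\le n<N'$.
\end{notation}

\begin{lemma}\label{crit}
Let $\theta\le1/2$ and $b_n$ be as in Theorem~\ref{up1} or~\ref{up2}. Suppose that there are $\kappa>0$, a fixed sign, and a sequence of integers $N\to\infty$ such that
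\[
\Pr\bigl(\pm N^\theta\langle b_n\rangle\ge\kappa\bigr)\to1
\]
for every $\tau$ close enough to $1$. Then the prior is remembered at order $\theta$.
\end{lemma}
\begin{proof}
Take the sign $+$. Eventually $|b_n|\le C_0n^{-\theta}$ with a deterministic $C_0$. Choose $\tau$ so that also $|\lambda^{a-1}-1|\le\kappa/(2C_0)$ on $[1,\tau]$. We have
\[
\frac{w_{N'}}{w_N}S_{N'}[b]-S_N[b]=s\,\frac{N'-N}N\,\bigl\langle(\lambda^{a-1}+o(1))\,b_n\bigr\rangle .
\]
By Eq.~\eqref{rep}, the events
\begin{equation}\label{gap}
N^\theta(\tau^aD_{N'}-D_N)\ge s(\tau-1)\kappa/3
\end{equation}
have probability tending to $1$. They thus occur infinitely often a.s., and $\limsup n^\theta|D_n|>0$. This limit superior is finite by Eq.~\eqref{rep}.

Suppose that $\sqrt ne_n$ had a centred normal limit. Along a subsequence, $\sqrt N(e_N,e_{N'},G_N,G_{N'})$ would converge in law to a vector with centred normal marginals. Then $\sqrt N(\tau^aD_{N'}-D_N)$ would converge to a variable of mean $0$. This contradicts Eq.~\eqref{gap}.
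\end{proof}

Let $N_1$ be large and $N_{j+1}=2^{N_j}$. Our priors are given by
\begin{equation}\label{lac}
V(x)=\frac{x^2}2+\sum_{j\ge1}V_j(x)+\text{const}.
\end{equation}
With $N=N_j$, each term will satisfy
\begin{equation}\label{piece}
|V_j|\le Cs_N^\alpha,\qquad|V_j(x)-V_j(x')|\le C\min\bigl(|x-x'|^\alpha,\ \ell_N^{\alpha-1}|x-x'|\bigr).
\end{equation}

\begin{lemma}\label{lacunary}
Under Eq.~\eqref{piece}, the prior belongs to $\Ha$. For $N=N_j$ and $x,x'\in[\xt-1,\xt+1]$,
\begin{equation}\label{rest}
|(V-V_j)(x)-(V-V_j)(x')|\le C(\log N)^\gamma|x-x'|+C2^{-\alpha N}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r=|x-x'|$. The terms with $\ell_{N_j}\ge r$ have increments summing to at most $Cr\sum\ell_{N_j}^{\alpha-1}\le Cr^\alpha$. Those with $s_{N_j}\le r$ contribute at most $C\sum s_{N_j}^\alpha\le Cr^\alpha$. At most one index remains, since the intervals $(\ell_{N_j},s_{N_j})$ are disjoint. Thus $\sum V_j$ is bounded and $\alpha$-H\"older. For Eq.~\eqref{rest}, use the Lipschitz bounds for the indices below $j$ and the supremum bounds for those above.
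\end{proof}

When applying Section~\ref{s4}, we truncate only the term $x^2/2$, so that Eq.~\eqref{rest} holds on $\R$. In the next three theorems, $N$ runs through the $N_j$, and estimates are uniform in $N\le n\le2N$.

\subsection{Smooth asymmetric noise}

\begin{lemma}\label{equi}
Let the noise be smooth, let $k_N\to k\ne0$, and let $\psi$ be continuous on $[\lambda_1,\lambda_2]\subset(0,\infty)$. Then
\[
\frac1N\sum_{\lambda_1N\le n<\lambda_2N}\psi(n/N)\,e^{\ii k_Nx_n/s_N}=o_P(1).
\]
\end{lemma}
\begin{proof}
Let $Z_n=e^{\ii k_Nx_n/s_N}$. By Lemma~\ref{disp}, $x_{n+1}-x_n=s_n(-\varepsilon_n+o(1))$. Hence
\[
Z_{n+1}-Z_n=\bigl(\hat\rho(k/\lambda)-1\bigr)Z_n+Z_n\bigl(e^{-\ii k_N\varepsilon_n/\lambda}-\hat\rho(k_N/\lambda)\bigr)+o(1).
\]
Multiply by the continuous function $\psi(\lambda)/(\hat\rho(k/\lambda)-1)$ and sum over $n$. The left side is $o(N)$ by summation by parts. The middle terms on the right are bounded martingale differences and contribute $O_P(\sqrt N)$.
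\end{proof}

\begin{theorem}\label{low2}
For every smooth asymmetric noise law and $\theta_2\le1/2$, some prior in $\Ha$ is remembered at order $\theta_2$.
\end{theorem}
\begin{proof}
Choose $k>0$ with $\im\hat M(k)\ne0$. The terms $V_j(x)=s_N^\alpha\sin(kx/s_N)$ satisfy Eq.~\eqref{piece}. Put $\Sigma_\lambda(u)=\lambda^{2-2\gamma}\sin(ku/\lambda)$. By Eq.~\eqref{rest} and $|U_n-W_n|\le C\delta_n^2=o(\eta_N)$,
\begin{equation}\label{incr}
W_n(u-t)-W_n(u)=\eta_N\bigl(\Sigma_\lambda(u-t)-\Sigma_\lambda(u)\bigr)+o(\eta_N)(1+|t|)
\end{equation}
uniformly in $u$ and $t$. Lemma~\ref{time} gives
\begin{equation}\label{pone}
p_n(v_n-t)=1+o(1)(1+|t|).
\end{equation}
As $A$ is centred, Eq.~\eqref{Basym} becomes
\[
b_n/\eta_N^2=-(\Lambda*A[\Sigma_\lambda])(v_n)+o(1).
\]
Since $v_n/\lambda=x_n/s_N+o(1)$, the right side is, up to $o(1)$, a trigonometric polynomial in $kx_n/s_N$ with coefficients continuous in $\lambda$. By Eq.~\eqref{anti}, its constant term is
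\begin{equation}\label{const}
-\tfrac12\hat\Lambda(0)\,\lambda^{4-4\gamma}\hat A(k/\lambda,-k/\lambda)=-\tfrac12\lambda^{4-4\gamma}\,(k/\lambda)\im\hat M(k/\lambda).
\end{equation}
This is nonzero at $\lambda=1$. The other terms average to $o_P(1)$ by Lemma~\ref{equi}, and Lemma~\ref{crit} applies.
\end{proof}

\subsection{Smooth symmetric noise}

\begin{theorem}\label{low3}
For every smooth symmetric noise law and $\theta_3\le1/2$, some prior in $\Ha$ is remembered at order $\theta_3$.
\end{theorem}
\begin{proof}
Now $\hat M$ is real and even, and $\hat M(0)>0$. Choose $k>0$ with $\hat M(k)>0$. Let $m(u)=\sqrt{(2+\cos ku)/12}$, a smooth function with values in $(0,1/2]$. With $\ell=\ell_N$, put
\[
V_j(x)=s_N^\alpha\sin(kx/s_N)+\ell^\alpha\,m(x/s_N)\cos(x/\ell).
\]
Eq.~\eqref{piece} holds. The second term contributes $O(\delta_N^2)=o(\eta_N)$ to $U_n$, so Eqs.~\eqref{incr} and~\eqref{pone} remain valid. In particular,
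\begin{equation}\label{q1}
q_{1,n}'(u)=\eta_N\bigl(\lambda^{1-2\gamma}k\hat M(k/\lambda)\cos(ku/\lambda)+o(1)\bigr).
\end{equation}

We next determine $W_n'$. Put $z=s_nu$ and $x=z+\ell r$. By Lemma~\ref{env}, only bounded $r$ matter. Using $c_N^2\ell^\alpha=\ell^2$ and Eq.~\eqref{rest}, we find, up to a term independent of $r$,
\[
\ell^{-2}\bigl(c_n^2V(x)+\tfrac12(x-z)^2\bigr)=\mu\cos(w+r)+\tfrac12r^2+o(1),
\]
where $w=u/(\lambda\delta_N)$ and $\mu=\lambda^{-2\gamma}m(u/\lambda)\le1/2$. Indeed, the variation of the sine term contributes $O(\delta_N^{1-\alpha})$ and that of $m$ contributes $O(\delta_N)$.

The main term has second derivative at least $1/2$ in $r$. Its unique minimiser $\Gamma(w,\mu)$ is continuous, and $2\pi$-periodic in $w$. By strong convexity, the true minimisers are within $o(1)$ of it. Thus, uniformly for almost all $u$,
\[
W_n'(u)^2=\lambda^2\delta_N^2\bigl(\Gamma(w,\mu)^2+o(1)\bigr).
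\]
The minimiser satisfies $\Gamma=\mu\sin(w+\Gamma)$. The substitution $w=y-\mu\sin y$ therefore gives
\[
\frac1{2\pi}\int_0^{2\pi}\Gamma(w,\mu)^2dw=\frac1{2\pi}\int_0^{2\pi}\mu^2\sin^2y\,(1-\mu\cos y)\,dy=\frac{\mu^2}2 .
\]

Split the convolution in Eq.~\eqref{Bsym} into intervals of length $2\pi\lambda\delta_N\to0$. On each of them $w$ runs through one period. Freezing $\rho$, $\mu$, and the cosine in Eq.~\eqref{q1} on every interval changes $b_n/(\eta_N\delta_N^2)$ by $o(1)$. We may thus replace $\Gamma^2$ by $\mu^2/2$, and obtain
\[
\frac{b_n}{\eta_N\delta_N^2}=\frac{\lambda^{3-6\gamma}k\hat M(k/\lambda)}{48}\int\rho(v_n-u)\cos\frac{ku}\lambda\Bigl(2+\cos\frac{ku}\lambda\Bigr)du+o(1).
\]
Up to $o(1)$, this is again a trigonometric polynomial in $kx_n/s_N$. Its constant term $\lambda^{3-6\gamma}k\hat M(k/\lambda)/96$ is positive at $\lambda=1$. Lemmas~\ref{equi} and~\ref{crit} finish the proof.
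\end{proof}

\subsection{Atomic noise and binary responses}

Let $\xi_n=\varepsilon_n$ in the additive case and $\xi_n=\mathbf 1\{\upsilon_n\le\yt\}-\yt$ in the binary case. These variables are i.i.d.\ and a.s.\ nonzero, and they have an atom $\xi^*$ of mass $\varpi>0$. Put $t_n=s_n/\ell_N$, and let $\phi_n=-t_n(y_n-\yt)$ be the RM step in units of $\ell_N$.

\begin{lemma}\label{weyl}
Let the noise be atomic and $\theta_1\le1/2$. For every $1$-periodic Riemann integrable $F$ and every interval $I$ modulo $1$,
\[
\langle F(\phi_n)\rangle=\int_0^1F+o_P(1),\qquad\langle\mathbf 1_I(\phi_n)\mathbf 1_I(\phi_{n+1})\rangle\ge\varpi^2|I|-o_P(1).
\]
\end{lemma}
\begin{proof}
Write $\delta=\delta_N$, so that $t_n=N/(n\delta)$ and $N^{-1/2}\le C\delta$. Cut the window into blocks of length $L_N=\lfloor N\delta^{1/2}\rfloor=o(N)$, and discard the last incomplete block. Let $\bar n$ be the first index of the block containing $n$.

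Consider the additive case. By Theorem~\ref{up1} and Lemma~\ref{linear}(ii), $e_n=O(\delta^{3/4})$ on the window. Hence
\[
x_n-x_{\bar n}=-\sum_{k=\bar n}^{n-1}s_k\varepsilon_k+O(\delta^{5/4}),
\]
and the sum has $L^2$ norm at most $C\sqrt{L_N}/N\le C\delta^{5/4}$. Furthermore, $f_n-f_{\bar n}=f'(\xt)(x_n-x_{\bar n})+O(\delta^{3/2})$ and $|t_n-t_{\bar n}|\le C\delta^{-1/2}$. It follows that $\langle|t_nf_n-t_{\bar n}f_{\bar n}|\rangle=O_P(\delta^{1/4})$.

In the binary case, $\Pr(y_n-\yt\ne\xi_n)=E|f_n|\to0$. In both cases, therefore,
\begin{equation}\label{block}
\phi_n=-t_n\xi_n+\varphi_{\bar n}+o(1)\quad\text{for all but $o_P(N)$ indices},
\end{equation}
where $\varphi_{\bar n}$ is constant on each block.

Fix an integer $k\ne0$ and a real $\xi\ne0$. The derivative of $n\mapsto k\xi t_n$ is monotone and of exact order $1/(N\delta)\to0$. The Kusmin--Landau inequality \cite[Theorem 2.1]{GK} bounds an exponential sum with monotone phase derivative by a constant over the least distance of that derivative from $\Z$. Thus each block sum of $e^{-2\pi\ii k\xi t_n}$ is $O(N\delta)=o(L_N)$, uniformly over the blocks.

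Let $\chi_n$ be either $1$ or $\mathbf 1\{\xi_n=\xi_{n+1}=\xi^*\}$. The block averages of $\chi_ne^{-2\pi\ii kt_n\xi_n}$ have mean $o(1)$, by dominated convergence over $\xi$. Their variance is $O(1/L_N)$, since the terms are bounded and one-dependent. Eq.~\eqref{block} now gives $\langle\chi_ne^{2\pi\ii k\phi_n}\rangle=o_P(1)$. Approximating $F$ from above and below by trigonometric polynomials yields
\[
\langle\chi_nF(\phi_n)\rangle=E[\chi_n]\int_0^1F+o_P(1).
\]
The first choice of $\chi_n$ proves the first claim. For the second choice, Eq.~\eqref{block} and $t_{n+1}-t_n\to0$ show that $\phi_{n+1}-\phi_n=o(1)$ at all but $o_P(N)$ of the indices with $\chi_n=1$. Taking for $F$ the indicator of a slightly shrunken $I$ proves the second claim.
\end{proof}

\begin{theorem}\label{low1}
For every atomic noise law and $\theta_1\le1/2$, some prior in $\Ha$ is remembered at order $\theta_1$.
\end{theorem}
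\begin{proof}
Let $\sigma=\varpi^2/10$ and
\[
\Psi(y)=\min\bigl\{2\dist(y,\Z),\ \sigma(1-\sigma)(\tfrac12-\sigma)+2\dist(y,\sigma+\Z)\bigr\}.
\]
We call the points of $\Z\cup(\sigma+\Z)$ wells. With $\ell=\ell_N$, the terms $V_j(x)=\ell^\alpha\Psi(x/\ell)$ satisfy Eq.~\eqref{piece}. Put $w=z_n/\ell$. By Lemma~\ref{disp} and Eq.~\eqref{rest}, $x_{n+1}/\ell$ minimises a function that differs by a constant plus $o(1)$ from
\begin{equation}\label{wells}
y\mapsto\lambda^{-2\gamma}\Psi(y)+\tfrac12(y-w)^2
\end{equation}
on the relevant range $|y-w|\le C$.

\emph{The minimisers.} Let $\tau^{2\gamma}\le2$. Comparison with the nearest integer shows that a minimiser of Eq.~\eqref{wells} has $|y-w|\le1/2$. It must be a well. Otherwise, moving towards the well that determines $\Psi(y)$ would lower the first term at rate at least $1$ and raise the second at rate at most $1/2$.

For $\lambda=1$ and $w\in[0,1]$, only the wells $0$, $\sigma$, and $1$ compete. Comparing their values shows that they are optimal to the left of, inside, and to the right of
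\[
I=\bigl(\tfrac12-\sigma+\sigma^2,\ \tfrac12+\sigma^2\bigr),
\]
respectively. Let $\Theta$ be this nondecreasing step function, extended by $\Theta(w+1)=\Theta(w)+1$. Regard $I$ modulo $1$ and put $g(w)=\Theta(w)-w$. Since $\int_0^1\Theta=\sigma^2+(\frac12-\sigma^2)$, and since $I+\sigma$ lies to the right of $I$,
\begin{equation}\label{gprop}
\int_0^1g=0,\qquad g(w+\sigma)-g(w)\ge(1-\sigma)\mathbf 1_I(w)-\sigma .
\end{equation}

By compactness, $x_n/\ell=Y_n+o(1)$ for $N<n\le N'$, where $Y_n$ is a well. Thus $z_n/\ell=Y_n+\phi_n+o(1)$. Fix $\iota>0$, and call $n$ \emph{good} if $\phi_n$ and $\phi_n+\sigma$ are both at distance at least $\iota$ from $\partial I$. By Lemma~\ref{weyl}, the other indices form a fraction of at most $8\iota+o_P(1)$. The boundaries between the optimal wells move by $O(\tau-1)$ as $\lambda$ varies. For $\tau$ close enough to $1$ and large $N$, every good $n$ therefore satisfies $Y_{n+1}=\Theta(Y_n+\phi_n)$.

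\emph{The average displacement.} Put
\[
K_n=\mathbf 1\{Y_n\notin\Z\},\qquad J_n=\mathbf 1_I(\phi_n),\qquad J_n'=\mathbf 1_I(\phi_n+\sigma),\qquad g_n=(x_{n+1}-z_n)/\ell .
\]
Eventually $|g_n|\le1$. For good $n$ we have $K_{n+1}=(1-K_n)J_n+K_nJ_n'$, and hence
\[
K_{n+1}\le J_n+J_n',\qquad K_nJ_n+K_{n+1}J_{n+1}\ge J_nJ_{n+1}.
\]
For these $n$, Eq.~\eqref{gprop} also gives
\[
g_n=g(\phi_n+\sigma K_n)+o(1)\ge g(\phi_n)+(1-\sigma)K_nJ_n-\sigma K_n-o(1).
\]
We average and apply Lemma~\ref{weyl}. With an absolute constant $C$,
\[
\langle g_n\rangle\ge\frac{1-\sigma}2\,\varpi^2\sigma-2\sigma^2-C\iota-o_P(1)\ge\frac52\sigma^2-C\iota-o_P(1).
\]
Finally, $b_n=\lambda\delta_Ng_n$. Choosing first $\iota$ and then $\tau-1$ small gives $\langle b_n\rangle\ge\sigma^2\delta_N$ with probability tending to $1$. Lemma~\ref{crit} applies.
\end{proof}

\begin{remark}
The priors of Theorems~\ref{low2}, \ref{low3}, and~\ref{low1} depend only on $\alpha$, $s$, $c$, $\gamma$, and the noise law (on $\yt$ in the binary case). Each is remembered for every $f$, $\xt$, and $x_1$. The loss of speed thus persists when the prior is correct, that is, when $\xt$ is drawn from it. For large $N_1$, the ratio of the prior to the standard normal density is uniformly as close to $1$ as we wish.
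\end{remark}

\subsection{Weierstrass prior}

The preceding priors act on sparse windows of time. For asymmetric noise, a classical function already produces a bias of the worst order, and this bias can be computed at all times.

\begin{theorem}\label{weier}
Let the noise be smooth and asymmetric, let $\gamma=1$, $\alpha\le1/4$, and $\beta>1$, and let
\[
V(x)=\frac{x^2}2+\sum_{j\ge0}\beta^{-j\alpha}\sin(\beta^jx)+\mathrm{const}.
\]
Then $x_n-\xt=G_n+n^{-2\alpha}\bigl(\Phi(n)+o_P(1)\bigr)$, where
\[
\Phi(y)=c^4s^{2\alpha-3}\int_0^1\lambda^{a-1-2\alpha}F\Bigl(\frac s{\lambda y}\Bigr)d\lambda,\qquad F(r)=-\frac12\sum_{j\in\Z}(\beta^jr)^{1-2\alpha}\im\hat M(\beta^jr).
\]
The function $\Phi$ is continuous and satisfies $\Phi(\beta y)=\Phi(y)$. For all sufficiently large $\beta$, it does not vanish identically.
\end{theorem}
\begin{proof}
The Weierstrass series is bounded and $\alpha$-H\"older. By Theorem~\ref{up2}, it suffices to evaluate $N^{2\alpha}S_N[b]$. We may pass to a subsequence along which $\beta^{j_N}s_N\to r>0$ for suitable integers $j_N$. For $\iota>0$, the indices $n<\iota N$ contribute at most $C\iota^{a-2\alpha}$.

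For $\iota N\le n<N$, the series contributes $\eta_n\sum_j(\beta^js_n)^{-\alpha}\sin(\beta^js_nu)$ to $U_n(u)$. Keep only the terms with $|j-j_N|\le R$. Their sum has the same increments as $W_n$, up to an error
\[
\eta_n\bigl(C_\iota\beta^{-R\alpha}+C_\iota\beta^{-R(1-\alpha)}+o(1)\bigr)(1+|t|).
\]
Insert this finite sum into Eq.~\eqref{Basym}, as in the proof of Theorem~\ref{low2}. The nonzero frequencies in $x_n/s_N$ have nonzero limits, and Lemma~\ref{equi} removes them. By the calculation in Eq.~\eqref{const}, the constant term is $\eta_n^2$ times the corresponding part of the series $F(s_n)$.

Now $\eta_n^2=c^4s^{2\alpha-4}n^{-2\alpha}$ and $w_{n+1}s_n/w_N\sim s\lambda^{a-1}/N$. Letting $N\to\infty$, then $R\to\infty$, and then $\iota\to0$ proves the expansion.

The function $F$ is continuous and $F(\beta r)=F(r)$, and $\Phi$ inherits both properties. Differentiating $y^{a-2\alpha}\Phi(y)$ shows that $\Phi\equiv0$ only if $F\equiv0$. But $F(k)\to-\frac12k^{1-2\alpha}\im\hat M(k)$ as $\beta\to\infty$, and this is nonzero for some $k>0$.
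\end{proof}

\section{Thresholds and choice of the spread}\label{s6}

\begin{theorem}\label{main}
Fix the noise law, $f$, $s$, $c$, and $\gamma$. Let $\theta=\theta_1$ for atomic noise, $\theta=\theta_2$ for smooth asymmetric noise, and $\theta=\theta_3$ for smooth symmetric noise.

(i) Eq.~\eqref{clt} holds for every prior in $\Ha$ if and only if $\theta>1/2$. If $\theta<1/2$, then $\limsup n^\theta|x_n-\xt|$ is a.s.\ finite for every prior in $\Ha$, and a.s.\ positive for some such prior.

(ii) For $\gamma=1$, the condition $\theta>1/2$ reads, in the three cases,
\[
\alpha>\frac23,\qquad\alpha>\frac14,\qquad\alpha>\frac{9-\sqrt{65}}4 .
\]

(iii) Eq.~\eqref{clt} holds for every prior in $\bigcup_{0<\alpha<1}\Ha$ if and only if $\gamma\ge3/2$ for atomic noise, and if and only if $\gamma\ge9/8$ for smooth noise.
\end{theorem}
\begin{proof}
Part (i) combines Theorems~\ref{up1} and~\ref{up2} with Theorems~\ref{low2}, \ref{low3}, and~\ref{low1}. For $\gamma=1$, the three conditions are $3\alpha>2$, $4\alpha>1$, and $2\alpha^2-9\alpha+2<0$, which gives (ii). All three exponents increase strictly with $\alpha$. Their limits as $\alpha\to0$ are $\gamma-1$, $4(\gamma-1)$, and $4(\gamma-1)$, which gives (iii).
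\end{proof}

\section{Conclusion}\label{s7}

Continuity and positivity of the prior do not make the prior-information Robbins--Monro sequence asymptotically equivalent to the standard one. Repeated use of the prior can turn its fine oscillations into a systematic drift, whose worst-case order we have determined for three classes of noise. With the original spread $c/n$, every log-prior with H\"older exponent $1/2$ is forgotten under Gaussian noise, whereas some reduce the rate to $n^{-1/3}$ under binary responses. A spread of $c/n^{9/8}$ removes the effect for all H\"older log-priors under smooth noise. By Theorem~\ref{up1}, a spread of $c/n^{3/2}$ does so under all the noise laws considered.

These results are asymptotic and do not conflict with the gains in the first steps reported in \cite{LMG}. For noise that is neither smooth nor atomic, such as uniform or Laplace noise, we have proved only the upper bound of Theorem~\ref{up1}. The exact exponents for these laws, and in several dimensions, remain open.

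\end{document}
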